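\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{seqv}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{examp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Euler Inequality for Analytic Pseudo-Convex Functions and the Exact Rates of Adaptive Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $O(1/k)$ estimate for the adaptive steepest descent method (ASDM) on a pseudo-convex function assumes that the ratio
$\theta(x)=\ip{\nabla f(x)}{x-x^*}/(f(x)-f^*)$ stays away from zero along the iterates. We show that for real-analytic objectives this assumption always holds. More precisely, $\theta(x)\ge 2-C\dist(x,X^*)$ near the solution set $X^*$, in every dimension and however degenerate the minimum is. Both the constant $2$ and the order of the correction are optimal. In particular, an analytic pseudo-convex function is star-convex near its minimizers. Along every infinite run of ASDM the ratio converges to an even integer $q$. The optimality gap decays geometrically if $q=2$, and is asymptotic to a positive multiple of $k^{-q/(q-2)}$ otherwise. The lower bound on $\theta$ fails for $C^\infty$ objectives and for semi-algebraic objectives of any finite smoothness.

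\medskip
\noindent{\bf keywords:} pseudo-convex function, quasar-convexity, analytic function, steepest descent, rate of convergence\\
{\bf MSC classes:} 90C26, 90C30, 26B25, 65K05
\end{abstract}

\section{Introduction}

Steepest descent dates from Cauchy (1847), and its theory now reaches well beyond convex objectives. For pseudo-convex ones, Gabidullina \cite{G} proposed a fully adaptive variant (ASDM), built on the step-size rules of \cite{G2}, and proved that $f(x_k)-f^*=O(1/k)$. The proof passes through the ratio
\begin{equation}\label{theta}
\theta(x)=\frac{\ip{\nabla f(x)}{x-x^*}}{f(x)-f^*},
\end{equation}
where $x^*$ is a minimizer. By definition, pseudo-convexity makes this ratio positive. The rate in \cite{G} needs a further hypothesis, labelled (c4) there: the numbers $\theta_k=\theta(x_k)$ must be bounded away from zero. This is hard to check, since it involves the unknown minimizer and the whole sequence of iterates. We ask whether it has to be assumed when $f$ is analytic, and how the sequence $\{\theta_k\}$ then behaves.

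The inequality $\theta(x)\ge\gamma$ goes by several names. For $0<\gamma\le1$ it is called quasar-convexity or weak quasi-convexity, for $\gamma=1$ star-convexity, and for $\gamma\ge1$ the flatness condition $\mathbf H_1(\gamma)$. For a homogeneous function of degree $\gamma$ it holds with equality by Euler's identity, so we speak of an Euler inequality. We now describe the closest earlier work.

In \cite{KM}, steepest descent with Armijo steps was shown to converge for quasi-convex functions.

In \cite{GGK,HSS}, quasar-convexity is the standing assumption, and rates similar to the convex ones are derived from it for gradient and accelerated methods. In general, quasar-convexity and pseudo-convexity do not imply each other; see \cite{GLQR} for a recent comparison.

In \cite{ADR}, the condition $\mathbf H_1(\gamma)$ is assumed in order to improve the rates for Nesterov's differential equation. Convexity supplies $\gamma=1$. A value $\gamma>1$, depending on the function, is obtained there from a Lipschitz gradient together with quadratic growth.

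In \cite{AMA,AB}, the {\L}ojasiewicz inequality was used to prove convergence of descent and proximal methods for analytic objectives, with upper bounds on the rate in \cite{AB}.

In \cite{KMP}, the ratio (\ref{theta}) was studied for an arbitrary analytic function. It has finitely many limit values, all positive and rational, in the region where the radial part of the gradient is comparable with the whole gradient. Outside that region it may tend to $-\infty$ (Example~\ref{ex1}).

In \cite{CH}, it was proved that a slowly converging trajectory of an analytic gradient flow is, at time $\tau$, at a distance asymptotic to $C\tau^{-1/(\ell-2)}$ from its limit, with a rational $\ell\ge3$.

In \cite{S}, a smooth convex function of finite type was decomposed into a weighted homogeneous polynomial and terms of higher weight. Our Lemma~\ref{principal} adapts this result to the pseudo-convex case.

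Our first contribution is the inequality
\[
\ip{\nabla f(x)}{x-x^*}\ \ge\ \bigl(2-C\dist(x,X^*)\bigr)\,(f(x)-f^*),
\]
valid near the solution set $X^*$ of every analytic pseudo-convex function (Theorem~\ref{euler}). For a nonsingular Hessian it follows from Taylor's formula. For degenerate minima it is, as far as we know, new even for convex polynomials. The main step is arithmetic. The principal part of $f$ has integer exponents $p_1,\dots,p_n$, and it does not increase when we keep only the coordinates whose exponents divide a given integer $m$. Averaging over $m$ gives the inequality. The constant $2$ appears because all the $p_i$ are even.

Our second contribution is the exact asymptotic behaviour of ASDM on this class (Theorem~\ref{rate}). For every starting point and all values of the parameters, the method either stops or $\theta_k$ converges to an even integer, which determines the rate. Apart from geometric convergence, the only possible rates are $k^{-2},k^{-3/2},k^{-4/3},\dots$ Compared with \cite{KMP,CH}, the theorem concerns the discrete method, puts no restriction on its final step-size, and shows that pseudo-convexity leaves only even integers among the rational exponents.

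Section~2 collects the definitions and describes the structure of $f$ near a minimizer. Section~3 recalls ASDM, proves the two theorems and gives examples showing their sharpness. Section~4 contains the conclusions.

\section{Definitions and Preliminaries}

We consider the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f:\R^n\to\R$ is real-analytic, pseudo-convex and nonconstant. We assume that its solution set $X^*$ is nonempty and denote the optimal value by $f^*$.

We write $x=(\xi_1,\dots,\xi_n)$ and $z=(\zeta_1,\dots,\zeta_n)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $f$ and on the run of the algorithm, but not on the variable point or the iteration number. The notation $a_k\sim b_k$ means $a_k/b_k\to1$.

\begin{mydef}[pseudo-convexity and quasi-convexity]
A $C^1$ function $g$ on $\R^n$ is pseudo-convex if $\ip{\nabla g(x)}{y-x}\ge0$ implies $g(y)\ge g(x)$. It is quasi-convex if all its Lebesgue sets $\{g\le t\}$ are convex.
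\end{mydef}

Pseudo-convex functions are quasi-convex \cite{M}. A quasi-convex $C^1$ function satisfies
\begin{gather}
g(y)\le g(x)\ \Rightarrow\ \ip{\nabla g(x)}{y-x}\le0,\label{Q1}\\
\nabla g(x)\ne0,\quad \ip{\nabla g(x)}{y-x}\ge0\ \Rightarrow\ g(y)\ge g(x).\label{Q2}
\end{gather}
The first implication follows by differentiating along the segment from $x$ to $y$. If the second failed, the point $y+s\nabla g(x)$ with small $s>0$ would violate the first.

\begin{lemm}[structure of the solution set]\label{affine}
The set $X^*$ is an affine subspace $x^*+V$, and $f(x+y)=f(x)$ for all $x\in\R^n$, $y\in V$.
\end{lemm}
\begin{proof}
The set $X^*$ is convex, and an analytic function which is constant on a segment is constant on the line through it. Hence $X^*$ is affine. Every nonempty Lebesgue set is closed, convex and contains $x^*+V$. It is therefore invariant under translations by $V$, and so is $f$.
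\end{proof}

Thus $\nabla f$ takes values in $V^\perp$, and the ratio (\ref{theta}) does not depend on the choice of $x^*\in X^*$. Restricting $f$ to $x^*+V^\perp$ and translating, we assume in the rest of this section and in all proofs that
\begin{equation}\label{norm}
X^*=\{0\},\qquad f^*=0.
\end{equation}

\begin{lemm}[principal part; cf.\ \cite{S} for convex functions]\label{principal}
There are orthonormal coordinates, even integers $2\le p_1\le\dots\le p_n$ and a polynomial $P$ with the following properties. Put
\[
\Delta_tz=(t^{1/p_1}\zeta_1,\dots,t^{1/p_n}\zeta_n),\qquad M=\operatorname{lcm}(p_1,\dots,p_n),\qquad\kappa=1/M .
\]
{\rm(i)} Every monomial $\prod_i\zeta_i^{a_i}$ of $P$ has weight $\sum_ia_i/p_i=1$.\\
{\rm(ii)} As $t\downarrow0$, the function $z\mapsto t^{-1}f(\Delta_tz)-P(z)$ and its gradient are $O(t^\kappa)$, uniformly on bounded sets.\\
{\rm(iii)} $P$ is quasi-convex, and $P(z)>0$ for $z\ne0$.
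\end{lemm}
\begin{proof}
For $y\ne0$, the function $s\mapsto f(sy)$ is analytic, nonnegative and not identically zero. So it vanishes at $s=0$ to a finite even order $\nu(y)\ge2$. Put $\nu(0)=\infty$. Since
\[
0\le f(s(y+y'))\le\max\{f(2sy),f(2sy')\},
\]
the sets $W_p=\{y:\nu(y)\ge p\}$ are linear subspaces. They decrease from $W_2=\R^n$ to $\{0\}$. Let $E_p$ be the orthogonal complement of $W_{p+1}$ in $W_p$. Then $\R^n=\bigoplus_pE_p$, and $\nu=p$ on $E_p\setminus\{0\}$. Choose an orthonormal basis with $e_i\in E_{p_i}$ and $p_1\le\dots\le p_n$.

For fixed $z$, quasi-convexity gives
\begin{equation}\label{Ot}
0\le f(\Delta_tz)\le\max_if(nt^{1/p_i}\zeta_ie_i)=O(t).
\end{equation}
Write the Taylor polynomial of $f$ of degree $p_n$ as $\sum_wP_w$, where $P_w$ collects the monomials of weight $w\in\kappa\mathbb Z$. The remainder is $O(\|x\|^{p_n+1})$ and its gradient is $O(\|x\|^{p_n})$. Since $\|\Delta_t\|\le t^{1/p_n}$ for $t\le1$, we get
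\[
t^{-1}f(\Delta_tz)=\sum_wt^{w-1}P_w(z)+O(t^{1/p_n})
\]
in the $C^1$ norm on bounded sets. By (\ref{Ot}), $P_w=0$ for $w<1$. Hence $P=P_1$ satisfies (i) and (ii). As a pointwise limit, $P$ is nonnegative and quasi-convex.

The zero set $Z$ of $P$ is convex and contains $0$. As in Lemma~\ref{affine}, it is a linear subspace. It is invariant under $\Delta_2$, whose eigenspaces are the nonzero $E_p$. If $Z\ne\{0\}$, it therefore contains a nonzero $y$ from some $E_p$. But then $P(y)=\lim_{t\downarrow0}t^{-1}f(t^{1/p}y)>0$, a contradiction.
\end{proof}

We record some consequences. By (i), $P$ satisfies the weighted Euler identity
\begin{equation}\label{EP}
\sum_i\frac{\zeta_i\,\partial_iP(z)}{p_i}=P(z),
\end{equation}
so $\nabla P(z)\ne0$ for $z\ne0$. Taking $t=\sum_i|\xi_i|^{p_i}$ and $z=\Delta_t^{-1}x$ in (ii), we see that near the origin
\begin{equation}\label{size}
c\sum_i|\xi_i|^{p_i}\le f(x)\le C\sum_i|\xi_i|^{p_i}.
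\end{equation}
For small $x\ne0$, now put $t=f(x)$ and $z=z(x)=\Delta_t^{-1}x$. These points are bounded by (\ref{size}), and (ii) gives $P(z)=1+O(t^\kappa)$ and
\begin{equation}\label{coord}
\xi_i=t^{1/p_i}\zeta_i,\qquad\partial_if(x)=t^{1-1/p_i}\bigl(\partial_iP(z)+O(t^\kappa)\bigr).
\end{equation}
Consequently,
\begin{gather}
\theta(x)=\ip{\nabla P(z)}{z}+O(t^\kappa),\label{thetaP}\\
\sum_i\frac{\xi_i\,\partial_if(x)}{p_i}=t+O(t^{1+\kappa}).\label{Ef}
\end{gather}
Finally, the Hessian $H=\nabla^2f(0)$ is positive semidefinite, with kernel $W_3=\bigoplus_{p\ge4}E_p$ and range $E_2$.

The individual terms of (\ref{EP}) may be negative. This identity alone thus gives no lower bound for the unweighted sum in (\ref{thetaP}). The next lemma supplies the missing information.

\begin{mydef}[divisor projections]
For a positive integer $m$, let $\Pi_m$ be the projection which keeps the coordinates $\zeta_i$ with $p_i\mid m$ and replaces the others by zero.
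\end{mydef}

\begin{lemm}[divisor projections do not increase $P$]\label{proj}
For all $m\ge1$ and $z\in\R^n$, we have $P(\Pi_mz)\le P(z)$.
\end{lemm}
\begin{proof}
Let $y=\Pi_mz$. We may assume $y\ne0$, so that $\nabla P(y)\ne0$. Take $j$ with $p_j\nmid m$. A monomial can contribute to $\partial_jP(y)$ only if it has the form $\zeta_j\prod_{p_i\mid m}\zeta_i^{a_i}$. Since its weight is $1$, the number
\[
\frac m{p_j}=m-\sum_{p_i\mid m}a_i\frac m{p_i}
\]
would be an integer, which it is not. Hence $\partial_jP(y)=0$ for all such $j$, and $\ip{\nabla P(y)}{z-y}=0$. Now (\ref{Q2}) gives $P(z)\ge P(y)$.
\end{proof}

\section{The Euler Inequality and the Convergence of ASDM}

We first recall the method of \cite{G}, with normalization exponent $v=2$.

\medskip
\noindent{\bf Algorithm.}\\
Step 0. Choose $x_0\in\R^n$, $\beta\in(0,1)$ and $\varepsilon_0>0$. Put $\eta=1-\beta$ and $k=0$.\\
Step 1. Compute $g_k=\nabla f(x_k)$. If $g_k=0$, stop. Otherwise put $s_k=-g_k/\max\{1,\varepsilon_k\}$.\\
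Step 2. Using the same rule at all iterations, find the least integer $i=i_k\ge1$ such that
\begin{align*}
f(x_k)-f(x_k+\eta^is_k)&\ge-\eta^i\beta\ip{g_k}{s_k}&&\text{(Rule 1), or}\\
f(x_k)-f(x_k+\eta^is_k)&\ge\eta^i\beta\varepsilon_k\|s_k\|^2&&\text{(Rule 2).}
\end{align*}
Step 3. Put $x_{k+1}=x_k+\eta^{i_k}s_k$.\\
Step 4. Put $\varepsilon_{k+1}=\eta^{1-i_k}\varepsilon_k$, increase $k$ by one and return to Step~1.

\begin{remark}[choice of the exponent]
The analysis in \cite{G} also allows $v>2$, under its Condition~A, which implies $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\mu\|y-x\|^v$. For $v>2$ this inequality forces $\nabla^2f\preceq0$ on any open set where it holds. That is impossible in a neighbourhood of a minimizer of our $f$, so only $v=2$ is relevant here.
\end{remark}

The next lemma combines standard arguments from \cite{G} and \cite{KM}.

\begin{lemm}[stabilization of the step-size]\label{stab}
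Let $f$ be a pseudo-convex $C^2$ function satisfying {\rm(\ref{norm})}, and suppose that the algorithm does not stop. Then $x_k\to0$, and there is $h>0$ such that for all large $k$
\begin{equation}\label{tail}
x_{k+1}=x_k-hg_k,\qquad f(x_k)-f(x_{k+1})\ge c\|g_k\|^2 .
\end{equation}
\end{lemm}
\begin{proof}
For a trial step $\lambda=\eta^i/\max\{1,\varepsilon_k\}\le1$, the two rules require a decrease of at least $\beta\lambda\|g_k\|^2$ and $\beta\min\{1,\varepsilon_k\}\lambda\|g_k\|^2$, respectively. Both hold for small $\lambda$. Let $h_k$ be the accepted step. Since $\varepsilon_k\ge\varepsilon_0$, we have $\sum_kh_k\|g_k\|^2<\infty$. Since $\ip{g_k}{x_k}\ge0$, we also have $\|x_{k+1}\|^2\le\|x_k\|^2+h_k\|g_k\|^2$.

Hence all iterates and trial points lie in a ball, on which $\nabla f$ has a Lipschitz constant $L$. Every $\lambda\le2\eta/L$ is accepted, so $i_k=1$ once $\varepsilon_k\ge L/2$. Each iteration with $i_k>1$ multiplies $\varepsilon_k$ by at least $1/\eta$, so there are finitely many of them. This proves (\ref{tail}). It follows that $g_k\to0$, and the only stationary point of $f$ is $0$.
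\end{proof}

The following theorem does not depend on the algorithm. Let $p_1,\dots,p_n$ be the exponents of Lemma~\ref{principal}, taken after the reduction (\ref{norm}). Let $\delta$ be the density of the set of positive integers divisible by at least one $p_i$. Since the $p_i$ are even, $\delta\le1/2$.

\begin{theorem}[Euler inequality]\label{euler}
If $f$ is a nonconstant analytic pseudo-convex function on $\R^n$ and $X^*\ne\emptyset$, then the following hold.\\
{\rm(i)} As $\dist(x,X^*)\to0$, we have $\liminf\theta(x)\ge1/\delta\ge2$.\\
{\rm(ii)} There are $C,R_0>0$ such that
\[
\theta(x)\ge2-C\dist(x,X^*)\qquad\text{whenever }\ 0<\dist(x,X^*)\le R_0 .
\]
{\rm(iii)} For every $R>0$, $\ \inf\{\theta(x):0<\dist(x,X^*)\le R\}>0$.
\end{theorem}
\begin{proof}
(i) Let $S$ be the set of those $m\in\{1,\dots,M\}$ which are divisible by some $p_i$, so that $|S|=\delta M$. Exactly $M/p_i$ elements of $S$ are divisible by $p_i$. Therefore
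\[
\sum_{m\in S}\Pi_m=M\operatorname{diag}(1/p_1,\dots,1/p_n).
\]
By Lemma~\ref{proj} and (\ref{Q1}), $\ip{\nabla P(z)}{\Pi_mz}\le\ip{\nabla P(z)}{z}$ for every $m$. Summing over $m\in S$ and using (\ref{EP}), we obtain
\[
P(z)\le\delta\,\ip{\nabla P(z)}{z}.
\]
Since $P(z(x))\to1$ as $x\to0$, assertion (i) follows from (\ref{thetaP}).

(ii) If $p_1\ge4$, then $2\notin S$. Hence $\delta<1/2$, and (i) gives $\theta\ge2+c$ near the origin.

Let $p_1=2$. Write $x=u+w$ with $u\in E_2$ and $w\in\ker H$; all points below are close to the origin. The case just treated applies to the restriction of $f$ to $\ker H$ and gives
\begin{equation}\label{strict}
\ip{\nabla f(w)}{w}\ge(2+c)f(w).
\end{equation}
(This is trivial if $\ker H=\{0\}$.) Let $b(w)$ be the component of $\nabla f(w)$ in $E_2$. Taylor's formula in $u$ reads
\begin{equation}\label{taylor}
f(u+w)=f(w)+\ip{b(w)}{u}+\ip{Q(u+w)u}{u},
\end{equation}
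where $Q$ is a smooth matrix function. We claim that
\begin{equation}\label{bbound}
\|b(w)\|+\|b'(w)w\|\le C\sqrt{\|w\|f(w)} .
\end{equation}

Since $\nabla f(u)=Hu+O(\|u\|^2)$, we have $\ip{\nabla f(u)}{u}\ge c\|u\|^2$ and $|\ip{\nabla f(u)}{w}|\le C\|u\|^2\|w\|$. So for a large fixed $K$, the point $\tilde u=(1+K\|w\|)u$ satisfies $\ip{\nabla f(u)}{\tilde u+w-u}\ge0$. Pseudo-convexity yields $f(\tilde u+w)\ge f(u)=\ip{Q(u)u}{u}$. By (\ref{taylor}),
\[
-\ip{b(w)}{\tilde u}\le f(w)+C\|w\|\|u\|^2 .
\]
If $b(w)\ne0$, take $u$ opposite to $b(w)$ and of length $\sqrt{f(w)/\|w\|}$, which is small for small $w$. This gives the bound for $\|b(w)\|$ in (\ref{bbound}).

For $0\le s\le1$ we have $f(sw)\le f(w)$, so $\|b(sw)\|$ obeys the same bound. The function $s\mapsto b(sw)$ differs from a vector polynomial $B(s)$ of degree at most $p_n$ by $O(\|w\|^{p_n+1})$ in $C^1[0,1]$. By (\ref{size}), this error is $O(\|w\|f(w))$. On polynomials of bounded degree, $\|B'(1)\|\le C\max_{[0,1]}\|B\|$. This completes the proof of (\ref{bbound}).

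Now differentiate (\ref{taylor}) along the ray through $x=u+w$. By (\ref{strict}) and (\ref{bbound}),
\begin{align*}
\ip{\nabla f(x)}{x}-2f(x)
&=\ip{\nabla f(w)}{w}-2f(w)\\
&\qquad+\ip{b'(w)w-b(w)}{u}+O(\|x\|\|u\|^2)\\
&\ge cf(w)-C\|u\|\sqrt{\|w\|f(w)}-C\|x\|\|u\|^2\\
&\ge-C\|x\|\|u\|^2 .
\end{align*}
The last step completes the square in $\sqrt{f(w)}$. Since $\|u\|^2\le Cf(x)$ by (\ref{size}), assertion (ii) follows.

(iii) Off the origin, $\theta$ is continuous, and it is positive by pseudo-convexity. It remains to use (i) and compactness.
\end{proof}

\begin{seqv}[local star-convexity]\label{star}
Under the assumptions of Theorem~\ref{euler}, for every $\gamma\in[1,2)$ there is $R>0$ such that
\[
f(x^*+s(x-x^*))-f^*\le s^\gamma(f(x)-f^*)
\]
for all $x^*\in X^*$, $s\in[0,1]$ and $x$ with $\dist(x,X^*)\le R$.
\end{seqv}
\begin{proof}
Choose $R$ so that $\theta(x)\ge\gamma$ for $0<\|x\|\le R$, and integrate $\frac d{ds}\ln f(sx)=\theta(sx)/s\ge\gamma/s$.
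\end{proof}

By Lemma~\ref{stab} and Theorem~\ref{euler}, hypothesis (c4) of \cite{G} holds on every run. We now determine the limit of $\theta_k$ and the rate. The quantity $r_k$ in the proof is a discrete counterpart of the function $f/\|x\|^\ell$ used in \cite{KMP}.

\begin{theorem}[exact rate of convergence of ASDM]\label{rate}
If\\
{\rm(a)} $f$ is an analytic pseudo-convex function on $\R^n$ and $X^*\ne\emptyset$,\\
{\rm(b)} $\{x_k\}$ is generated by ASDM with either rule and any $x_0,\beta,\varepsilon_0$,\\
{\rm(c)} the algorithm does not stop,\\
then $\theta_k$ converges to an even integer $q\in\{p_1,\dots,p_n\}$. If $q=2$, then
\[
\limsup_{k\to\infty}\frac{f(x_{k+1})-f^*}{f(x_k)-f^*}<1 .
\]
If $q\ge4$, then there is $C_*>0$ such that
\[
f(x_k)-f^*\sim C_*k^{-q/(q-2)},\qquad\dist(x_k,X^*)^2\sim q(q-2)\,hk\,(f(x_k)-f^*),
\]
where $h$ is the final step-size from Lemma~\ref{stab}.
\end{theorem}
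\begin{proof}
Throughout, $k$ is large. Put $t_k=f(x_k)$, $d_k=t_k-t_{k+1}$ and $z_k=z(x_k)$. Since $t_k\downarrow0$, comparison with an integral gives
\begin{equation}\label{sum}
\sum_{j\ge k}t_j^{\sigma-1}d_j\le t_k^\sigma/\sigma,\qquad0<\sigma\le1 .
\end{equation}
Let $q$ be the largest $p_i$ for which the $i$-th coordinate of $z_k$ does not tend to zero. It exists because $P(z_k)\to1$.

\emph{1. A lower bound for the gradient.}
By (\ref{coord}), the terms of (\ref{Ef}) at $x_k$ with $p_i>q$ are $o(t_k)$. In the other terms, $|\xi_i|\le Ct_k^{1/q}$. Together with (\ref{tail}), this gives
\begin{equation}\label{KL}
\|g_k\|\ge ct_k^{1-1/q},\qquad d_k\ge c\|g_k\|^2\ge ct_k^{2-2/q}.
\end{equation}
If $q=2$, then $d_k\ge ct_k$, and (\ref{Ef}) gives $\ip{g_k}{x_k}=2t_k+o(t_k)$. The theorem holds in this case. From now on $q\ge4$; note that $\kappa\le1/q$.

\emph{2. Reduction to the subspace $E_q$.}
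Let $y_k$ and $\hat g_k$ be the components of $x_k$ and $g_k$ in $E_q$. Distinct numbers $1/p_i$ differ by at least $\kappa$. So by (\ref{coord}), the coordinates of $x_k$ with $p_i<q$ are $O(t_k^{1/q+\kappa})$. Since $x_j\to0$, a coordinate with $p_i>q$ is at most
\[
h\sum_{j\ge k}|\partial_if(x_j)|\le C\sum_{j\ge k}t_j^{1-1/q+\kappa}\le C\sum_{j\ge k}t_j^{1/q+\kappa-1}d_j\le Ct_k^{1/q+\kappa}
\]
in absolute value, by (\ref{coord}), (\ref{KL}) and (\ref{sum}). Thus
\begin{equation}\label{xy}
\|x_k-y_k\|=O(t_k^{1/q+\kappa}),\qquad\|x_k\|=O(t_k^{1/q}).
\end{equation}
Put $A_k=\ip{\hat g_k}{y_k}$ and $\rho_k=t_k^{2/q+\kappa-1}d_k$. By (\ref{KL}), both $t_k^{1+\kappa}$ and $t_k^{1/q+\kappa}\|g_k\|$ are $O(\rho_k)$. Hence (\ref{Ef}), (\ref{xy}) and (\ref{sum}) give
\begin{equation}\label{A}
A_k=qt_k+O(\rho_k),\qquad\sum_{j\ge k}\rho_j=O(t_k^{2/q+\kappa}).
\end{equation}

\emph{3. A sharp estimate of the decrease.} We show that
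\begin{equation}\label{dec}
h\|\hat g_k\|^2\le(1+Ct_k^\kappa)\,d_k .
\end{equation}
The matrix $H$ may have eigenvalues greater than $2/h$, and we handle them by the usual invariant cone argument. Let $a_j$ be the norm of the component of $g_j$ in the sum of the corresponding eigenspaces. Let $b_j$ be the norm of the remaining component.

Fix $k$. By (\ref{xy}), for all $j\ge k$,
\[
\|g_{j+1}-(I-hH)g_j\|\le\omega\|g_j\|,\qquad\text{where }\omega=Ct_k^{1/q}.
\]
So there is $\chi\in(0,1]$, depending only on $hH$, such that
\[
a_{j+1}\ge(1+2\chi)a_j-\omega(a_j+b_j),\qquad b_{j+1}\le b_j+\omega(a_j+b_j).
\]
For large $k$ we have $2\sqrt\omega\le\chi$, and these inequalities imply
\[
a_{j+1}-\sqrt\omega\,b_{j+1}\ge(1+\chi)(a_j-\sqrt\omega\,b_j),\qquad j\ge k.
\]
Since $g_j\to0$, it follows that $a_k\le\sqrt\omega\,b_k$. Taylor's formula and the inclusion $E_q\subset\ker H$ now give
\[
d_k=h\ip{(I-\tfrac h2H)g_k}{g_k}+O(\omega\|g_k\|^2)\ge h\|\hat g_k\|^2-C\omega\|g_k\|^2 .
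\]
As $\|g_k\|^2\le Cd_k$, this proves (\ref{dec}).

\emph{4. An almost monotone quantity.}
For $T>0$ and every real $A$, we have $A\le A^2/T+|A-T|$. Apply this with $A=A_k$ and $T=qt_k$. The bound $A_k^2\le\|y_k\|^2\|\hat g_k\|^2$ and (\ref{xy})--(\ref{dec}) yield
\[
hA_k\le\frac{d_k}{qt_k}\|y_k\|^2+C\rho_k .
\]
Therefore
\[
\|y_{k+1}\|^2\ge\|y_k\|^2-2hA_k\ge\Bigl(1-\frac{2d_k}{qt_k}\Bigr)\bigl(\|y_k\|^2-4C\rho_k\bigr),
\]
because the first factor on the right is at least $1/2$. By Bernoulli's inequality, that factor is also at least $(t_{k+1}/t_k)^{2/q}$. So $r_k=\|y_k\|^2/t_k^{2/q}$ satisfies
\[
r_{k+1}\ge r_k-4Ct_k^{\kappa-1}d_k ;
\]
when the right side is negative this is trivial. The sequence $\{r_k\}$ is bounded, and its decrements are summable by (\ref{sum}). Hence $r_k\to r$. Since $r_k$ is the squared norm of the component of $z_k$ in $E_q$, the choice of $q$ gives $r>0$.

\emph{5. The rate.}
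Sum the identities $\|y_j\|^2-\|y_{j+1}\|^2=2hA_j-h^2\|\hat g_j\|^2$ over $j\ge k$. By (\ref{A}) and (\ref{KL}), $T_k=\sum_{j\ge k}t_j$ is finite and
\[
\|y_k\|^2=2hqT_k+o(t_k^{2/q}).
\]
Thus $2hqT_k\sim rt_k^{2/q}$. Equivalently, $T_k-T_{k+1}=t_k\sim DT_k^{q/2}$ with $D=(2hq/r)^{q/2}$. Since $q>2$, we get $T_{k+1}\sim T_k$ and
\[
T_{k+1}^{1-q/2}-T_k^{1-q/2}\to(q/2-1)D .
\]
Hence $T_k^{1-q/2}\sim(q/2-1)Dk$. This gives $t_k\sim C_*k^{-q/(q-2)}$ with $C_*>0$, and $T_k\sim(q/2-1)kt_k$. By (\ref{xy}), $\|x_k\|^2\sim\|y_k\|^2\sim q(q-2)hkt_k$.

\emph{6. The limit of $\theta_k$.}
Since $\sum_{j\ge k}d_j=t_k$, there is $j=j(k)\in[k,\,k+k/\ln k]$ with $d_j\le t_k(\ln k)/k$. By part~5, $t_j\sim t_k$, and $1/k$ is comparable with $t_k^{1-2/q}$. Hence $\|g_j\|\le Ct_j^{1-1/q}\sqrt{\ln k}$. From (\ref{coord}) we obtain
\begin{gather*}
\partial_iP(z_j)=O(t_j^\kappa\sqrt{\ln k})\to0\qquad\text{for }p_i<q,\\
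\|y_j-y_k\|\le C(j-k)t_k^{1-1/q}=o(t_k^{1/q}).
\end{gather*}
Let $z$ be a cluster point of $\{z_k\}$. Pass to a subsequence along which $z_k\to z$ and $z_{j(k)}\to z'$, and put $U=\bigoplus_{p<q}E_p$. The last two estimates and the choice of $q$ show that
\[
z,z'\in U\oplus E_q,\qquad z-z'\in U,\qquad\nabla P(z')\perp U .
\]
Also $P(z)=P(z')=1$. By (\ref{Q2}), $z'$ minimizes $P$ on $z'+U$. So does $z$, and therefore $\nabla P(z)\perp U$. Only the terms with $p_i=q$ remain in (\ref{EP}), so $\ip{\nabla P(z)}{z}=q$. This holds at every cluster point of the bounded sequence $\{z_k\}$, and (\ref{thetaP}) gives $\theta_k\to q$.
\end{proof}

Every even $q\ge2$ occurs, as $f(\xi)=\xi^q$ shows.

Theorem~\ref{euler} also applies to other methods. Consider Nesterov's equation \cite{SBC}
\begin{equation}\label{ode}
\ddot x+\frac\alpha\tau\dot x+\nabla f(x)=0,\qquad\tau\ge\tau_0>0,\quad\alpha>0.
\end{equation}
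For general convex functions the gap is $O(\tau^{-\min\{2\alpha/3,\,2\}})$ \cite{SBC,ACR}. For analytic ones, the damping needed for the rate $O(\tau^{-2})$ drops from $3$ to $2$. The proof uses the standard Lyapunov function, as in \cite{ADR}.

\begin{seqv}[rate for the inertial dynamics]
Under the assumptions of Theorem~\ref{euler}, every solution of {\rm(\ref{ode})} which stays at a bounded distance from $X^*$ satisfies $f(x(\tau))-f^*=O(\tau^{-\min\{\alpha,2\}})$. If $f$ is convex, this applies to every solution.
\end{seqv}
\begin{proof}
The component of a solution in $V^\perp$ solves the equation for the restricted function, so we may assume (\ref{norm}). A convex $f$ is then coercive, and solutions are bounded because $f(x)+\frac12\|\dot x\|^2$ does not increase.

Let $b=\frac12\min\{\alpha,2\}$ and $0<a\le2b$. Put
\[
\mathcal E=\tau^af(x)+\tfrac12\tau^{a-2}\bigl(\|\tau\dot x+bx\|^2+b(\alpha+1-a-b)\|x\|^2\bigr)\ge\tau^af(x).
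\]
Differentiation gives
\begin{multline*}
\dot{\mathcal E}=\tau^{a-1}\bigl(af(x)-b\ip{\nabla f(x)}{x}\bigr)-(\alpha-b-\tfrac a2)\tau^{a-1}\|\dot x\|^2\\
-\tfrac b2(\alpha+1-a)(2-a)\tau^{a-3}\|x\|^2 .
\end{multline*}
The last two terms are nonpositive. For small $a$, so is the first, by Theorem~\ref{euler}(iii). Hence $f(x)=O(\tau^{-a})$ and $x\to0$. By (\ref{size}), $\|x\|=O(\tau^{-\sigma})$ for some $\sigma>0$. Now take $a=2b$. For large $\tau$, Theorem~\ref{euler}(ii) gives $\dot{\mathcal E}\le C\tau^{-1-\sigma}\mathcal E$. So $\mathcal E$ is bounded.
\end{proof}

We finish with examples showing that the hypotheses and conclusions of Theorem~\ref{euler} are sharp in several respects.

\begin{examp}[optimality of the estimate and the role of pseudo-convexity]\label{ex1}
The convex polynomial $\xi^2+\xi^3+\xi^4$ has $\theta=2+\xi+O(\xi^2)$. So neither the constant nor the order of the correction in Theorem~\ref{euler}(ii) can be improved.

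The polynomial $(\xi_2-\xi_1^2)^2+\xi_1^6$ has no stationary point other than its minimizer. Nevertheless $\theta=4-1/\xi_1$ on the curve $\xi_2=\xi_1^2+\xi_1^3$.
\end{examp}

\begin{examp}[local convexity may fail]
The function $g=\sqrt{(1+\xi_2)^2+\xi_1^2+\xi_2^4}-\xi_2$ is analytic and convex, with $g\ge g(0)=1$. So $f=\ln g$ is analytic and pseudo-convex. For $\sigma\ne0$,
\[
g(\sigma(1+s),s)=(1+s)\sqrt{1+\sigma^2}-s+O(s^4).
\]
Hence the second derivative of $f$ along this line is negative at $(\sigma,0)$. Thus $f$ is convex in no neighbourhood of its minimizer.
\end{examp}

\begin{examp}[infinite differentiability is not enough]
Let $f$ be the even $C^\infty$ function with $f(0)=0$ and
\[
f'(\xi)=e^{-1/\xi}\bigl(\xi^2+\sin^2(1/\xi)\bigr),\qquad\xi>0 .
\]
It is pseudo-convex. The substitution $s=1/\xi$ in the integral of $f'$ shows that $f(\xi)\ge c\xi^2e^{-1/\xi}$ on $(0,1]$. Hence $\theta(\xi)\le C(\xi^2+\sin^2(1/\xi))/\xi$ there.

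Start ASDM at a small $x_0>0$. Its steps have length at most $2e^{-1/x_k}$, so the iterates stay positive and, by Lemma~\ref{stab}, decrease to $0$. For each large integer $j$, take the index $k$ with $x_{k+1}<1/(\pi j)\le x_k$. Then $|1/x_k-\pi j|\le x_k$, so $\theta_k\le Cx_k$. Thus $\inf_k\theta_k=0$, and hypothesis (c4) fails.
\end{examp}

\begin{examp}[semi-algebraicity is not enough]
For $x\in\R^2$ and $t>0$, put
\[
\Sigma=\sqrt{\xi_1^2/t^2+t^4},\qquad G(x,t)=\Sigma-2t^2-\xi_2+\xi_2^2/t .
\]
The function $G$ is convex in $x$, and $G(0,t)<0$. Moreover,
\[
-t\,\partial_tG=\Sigma-3t^4/\Sigma+4t^2+\xi_2^2/t\ge\Sigma>0 .
\]
For $x\ne0$, $G(x,\cdot)$ decreases from $+\infty$ to $-\infty$. Let $T(x)$ be its zero, and put $T(0)=0$. Then $T$ is continuous, semi-algebraic, quasi-convex and analytic off the origin. Where $G=0$, we have
\[
\ip{\nabla_xG}{x}=2t^2-t^4/\Sigma+\xi_2^2/t>0,
\]
so $\nabla T\ne0$ off the origin.

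By the {\L}ojasiewicz inequality, near the origin $T$ is bounded by a positive power of $\|x\|$, and each of its derivatives by a negative power. Given $r\ge1$, the function $f=T^N$ is therefore of class $C^r$ for a large integer $N$. It is pseudo-convex by (\ref{Q2}). At the points with $T=t$ and $\xi_2=t^{3/2}$ we have $\Sigma=t^{3/2}+t^2$. These points tend to the origin as $t\downarrow0$, and at them
\[
\theta=N\,\frac{\ip{\nabla_xG}{x}}{-t\,\partial_tG}\le3N\sqrt t .
\]
So $f$ is quasar-convex in no neighbourhood of its minimizer.
\end{examp}

The number $p_1$ is the order of vanishing of $f$ at the origin. The Bochnak--{\L}ojasiewicz inequality $\|x\|\|\nabla f(x)\|\ge\gamma f(x)$ holds locally for every $\gamma<p_1$ (see \cite[Section~3.1]{KMP}). One might thus expect that $\liminf\theta=p_1$. This is true when $p_1$ divides all the $p_i$: then $1/\delta=p_1$, while $\theta\to p_1$ along the first axis. In general it is false, even for convex polynomials.

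\begin{examp}[the order of vanishing cannot replace $1/\delta$]
Fix a polynomial $\varphi$ of degree $d$ such that
\[
\varphi,\varphi''>0\ \text{on }\R,\qquad\varphi\varphi''\ge(\varphi')^2\ \text{on }[-2,2],\qquad4\varphi(\tfrac12)+\tfrac12\varphi'(\tfrac12)\le-65 .
\]
One can take a large multiple of the Taylor polynomial at $0$ of $e^{-10}+e^{-10u}$, of large even degree. For an integer $N\ge d$, put $X=\xi_1^N$, $Y=\xi_2^{N+1}$, $Z=\xi_3^{N(N+1)}$, $u=\xi_2\xi_3/\xi_1$ and
\[
f=(X^2+Y^2+Z^2)^4+X^4Y^4\varphi(u).
\]
This is a polynomial, positive off the origin. It satisfies $f(\Delta_tx)=tf(x)$ with exponents $8N$, $8(N+1)$, $8N(N+1)$.

We check that $f$ is convex for large $N$; here $C$ depends only on $\varphi$. By homogeneity and continuity, it suffices to consider points with $X^2+Y^2+Z^2=1$ and $\xi_1\xi_2\ne0$. Differentiate twice in the direction $(\xi_1a_1,\xi_2a_2,a_3)$, and put $A=a_1^2+a_2^2$ and $l=4Na_1+4(N+1)a_2$. The first term of $f$ contributes at least $8N^2X^2Y^2A$.

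The directional derivatives of $u$ satisfy $\ddot u=2(a_2-a_1)(\dot u-a_2u)$. So the second term contributes $X^4Y^4$ times
\[
\bigl(l^2-4Na_1^2-4(N+1)a_2^2\bigr)\varphi+2(l+a_2-a_1)\varphi'\dot u+\varphi''\dot u^2-2a_2(a_2-a_1)u\varphi' .
\]
Minimizing over $\dot u$, we bound this expression below by
\[
l^2\bigl(\varphi-(\varphi')^2/\varphi''\bigr)-CN(1+|u|)^dA .
\]
If $|u|\le2$, this is at least $-CNA$. If $|u|>2$, it is at least $-CN^2|u|^dA$, while $X^2\le|u|^{-2N}$. In both cases the second term of $f$ contributes at least $-CNX^2Y^2A$. Hence $f$ is convex for large $N$.

At $x=(1,1,\frac12)$ we have $Z=2^{-N(N+1)}$ and
\[
\ip{\nabla f(x)}{x}-8Nf(x)=8(2+Z^2)^3(1+N^2Z^2)+4\varphi(\tfrac12)+\tfrac12\varphi'(\tfrac12).
\]
This is negative for large $N$. Since $\theta(\Delta_tx)=\theta(x)$ for all $t>0$, we conclude that $\liminf\theta<8N=p_1$.
\end{examp}

\section{Conclusions}

For analytic pseudo-convex objectives, the lower bound on $\theta_k$ assumed in the analysis of ASDM always holds. Such functions satisfy an Euler inequality with the universal limiting constant $2$. They are therefore quasar-convex on bounded sets and star-convex near their minimizers. Along ASDM, $\theta_k$ converges to an even integer, and this integer determines the rate of convergence. No boundedness of the Lebesgue sets is required.

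The neighbourhoods and the remaining constants depend on the function, so the rates are asymptotic statements and not uniform complexity bounds. We have not determined the best lower bound for $\liminf\theta$ with prescribed exponents $p_1,\dots,p_n$. It lies between $1/\delta$ and $p_1$, and can be strictly smaller than $p_1$.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531--547.
\bibitem{AB} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116 (2009), 5--16.
\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. arXiv:1706.05671.
\bibitem{ADR} J.-F. Aujol, Ch. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. arXiv:1805.05719.
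\bibitem{CH} B. Choi, P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510.
\bibitem{G} Z.R. Gabidullina. A fully adaptive steepest descent method. arXiv:2108.05027.
\bibitem{G2} Z.R. Gabidullina. Adaptive conditional gradient method. J. Optim. Theory Appl. 183 (2019), 1077--1098.
\bibitem{GLQR} K. Gruntkowska, H. Li, X. Qian, P. Richt\'arik. Broximal alignment for global non-convex optimization. arXiv:2604.13483.
\bibitem{GGK} S. Guminov, A. Gasnikov, I. Kuruzov. Accelerated methods for $\alpha$-weakly-quasi-convex problems. arXiv:1710.00797.
\bibitem{HSS} O. Hinder, A. Sidford, N.S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.
\bibitem{KM} K.C. Kiwiel, K. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. J. Optim. Theory Appl. 89 (1996), 221--226.
\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski. Proof of the gradient conjecture of R.~Thom. Ann. of Math. 152 (2000), 763--792.
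\bibitem{M} O.L. Mangasarian. Pseudo-convex functions. J. SIAM Control Ser. A 3 (1965), 281--290.
\bibitem{S} H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. Indiana Univ. Math. J. 40 (1991), 1267--1275.
\bibitem{SBC} W. Su, S. Boyd, E.J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. arXiv:1503.01243.
\end{thebibliography}
\end{document}
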